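# INSTANCE-OPTIMAL POLICY CERTIFICATES BEYOND NORMALIZATION COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust policy certificate is a lower confidence bound on policy improvement under bounded hidden confounding. When histories are too numerous to estimate separately, they are often grouped, at a known population cost. This paper determines how much of that cost a finite sample can recover. The benchmark at each law is the strongest valid certificate designed for that law, subject only to ignoring the names of histories within groups. For binary actions and rewards, a single certificate matches this benchmark at every law, up to a vanishing additive error, with a constant factor more records. At high confidence, any factor above two achieves any prescribed additive accuracy. The constants depend on neither the law nor the number of histories, which may be infinite. For $K$ equiprobable histories, the optimal certified value is an explicit staircase with steps at sample sizes $K^{1/2},K^{2/3},K^{3/4},\ldots$. With known group-level propensities, it rises from the coarsened endpoint to the sharp full-history endpoint.

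## 1 INTRODUCTION

Under the marginal sensitivity model (Tan, 2006), the worst-case improvement of a policy is a nonlinear function of the action and reward probabilities at each history. A positive lower confidence bound for this endpoint supports deployment despite hidden confounding. In a large history space, however, most histories appear once or never.

Anonymous (2027), called the source paper below, studies grouping histories through a normalization interface. It computes the resulting population loss exactly. It also constructs rectangular augmented certification (RAC), a finite-sample procedure, and shows experimentally that structural loss competes with statistical uncertainty. This leaves a basic question open: what is the strongest certificate that a given number of records can support?

A worst-case rate does not answer the question. Even without hidden confounding, the hardest laws on $K$ histories require order $K/\log K$ records (Zeng et al., 2024; Tan & Syrgkanis, 2026). Other laws need far fewer. Occasional repeated histories can prove that a group is heterogeneous long before any individual history can be estimated. Which repetitions are informative depends on the unknown law.

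This paper therefore compares with a separate oracle at each law. The oracle knows the law up to renaming histories within groups, and chooses the best procedure for it. That procedure must remain valid at every other law. The main result is that this knowledge is worth only a constant factor in sample size.

The contributions are:

- **Instance optimality.** One finite-sample-valid certificate matches the oracle at every law, with a constant sample overhead and an additive error that vanishes uniformly. At high confidence, an overhead of $2+\gamma$ suffices for any fixed additive error (Theorem 1). Some additive error is unavoidable (Proposition 1).
- **Exact recoverable loss.** For equiprobable histories, a hierarchy of moment problems gives the optimal certified value, and hence the part of the normalization loss that can be recovered (Theorem 2).
- **A general construction.** The procedure is a convex program, and it applies to other covariate-averaged Lipschitz functionals. Each feasible point of the program yields alternative laws that limit every competitor.

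## 2 RELATED WORK

Sharp marginal-sensitivity bounds and their threshold duals are due to Dorn & Guo (2023) and Tan (2024). Dorn et al. (2025), Ji et al. (2023) and the source paper base inference on fitted dual scores, which stay conservative when the dual fit is poor. These guarantees do not compare a fitted procedure with all valid procedures when histories are rare.

The closest results concern symmetric properties of discrete distributions. Valiant (2011) gives a universal tester that is optimal up to a factor $K^{o(1)}$ when both hypotheses are enlarged by a tolerance. That tester discards rare symbols, whereas the present oracle targets a single law and can exploit them. Valiant & Valiant (2016) use a label-invariant oracle and an additive $o(1)$ error for learning a distribution, where there is no coverage requirement.

For testing against such an oracle, Acharya et al. (2012) match $n$ samples with about $n^{3/2}$ in closeness testing. Blanc et al. (2025) obtain a polylogarithmic overhead for uniformity. Neither result allows additive error. Theorem 1 allows it, and obtains a constant overhead for a whole class of composite hypotheses. I know of no earlier result of this form. Appendix A credits the techniques used.

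## 3 MODEL AND CERTIFIABLE VALUE

Records $(H,A,R)$ are i.i.d., with binary action $A$ and binary reward $R$. The history space is countable. A fixed interface $Z=\phi(H)$ takes values in a finite set $\mathcal Z$, and cell $z$ contains $K_z\le\infty$ declared histories.

For each cell, declare a closed set $\mathcal S_z$ of possible conditional laws of $(A,R)$, all with propensity in $[\eta,1-\eta]$ for some $\eta>0$. This set can express overlap alone, a known propensity, or a rectangular nuisance envelope. The model $\mathcal P$ contains every law whose conditional laws obey these declarations. The distribution of $H$ is unrestricted.

Write $e_h$ for the propensity, and $\mu_h,\mu_{0h}$ for the treated and control success probabilities. At sensitivity radius $\lambda\ge1$, the sharp lower endpoint for the improvement of always treating is

$$M_H(P)=\sum_hP(H=h)(1-e_h)\{g_\lambda(\mu_h)-\mu_{0h}\},\qquad g_\lambda(u)=\max\{u/\lambda,\ 1-\lambda+\lambda u\}.$$

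This is the binary case of the source paper's Theorem 1. Its coarsened endpoint is denoted $M_Z$.

Let $p_h\in\mathbb R_+^4$ have coordinates $P(H=h,A=a,R=r)$, and let $|\cdot|$ be the $\ell_1$ norm. Then

$$M_H(P)=\sum_hG(p_h),\qquad G(x)=(x_{00}+x_{01})\,g_\lambda\!\left(\frac{x_{11}}{x_{10}+x_{11}}\right)-x_{01}.\tag{1}$$

Under overlap, $G$ is positively homogeneous and Lipschitz, with $|G(x)|\le|x|$. Extend it to $\mathbb R_+^4$ with these properties, by taking a Lipschitz extension on the simplex, clipping to $[-1,1]$, and extending homogeneously.

A *certificate* is a possibly randomized statistic $L$. It is *valid* if $Q\{L\le M_H(Q)\}\ge1-\alpha$ for every $Q\in\mathcal P$. It is *label-invariant* if renaming histories within cells leaves its output distribution unchanged. Fix $0<\alpha\le\beta\le1/4$. The **certifiable value** of $P$ with $n$ records is

$$v_n(P)=\sup\big\{v:\ P(L\ge v)\ge1-\beta\text{ for some valid label-invariant }L\text{ using }n\text{ records}\big\}.\tag{2}$$

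The certificate in (2) may be designed for $P$. Always $-1\le v_n(P)\le M_H(P)$.

Invariance says that the interface contains whatever is known about individual histories. When cells are finite, random renaming makes any certificate invariant. Thus $v_n(P)$ also bounds what any valid certificate can guarantee across all renamings of $P$.

## 4 INSTANCE-OPTIMAL CERTIFICATION

### 4.1 Main theorem and consequences

Section 5 defines a certificate $\widehat L_N$ that uses $N$ records and has one tuning parameter $c>2$.

**Theorem 1 (Optimality at every law).** *For every $c>2$ and every $N$, the certificate $\widehat L_N$ is valid and label-invariant.*

*(a) There is an absolute constant $C_0$ such that, with $c=C_0\{|\mathcal Z|+\log(1/\alpha)\}$, for all $P\in\mathcal P$ and $N\ge2cn$,*

$$P\left\{\widehat L_N\ge v_n(P)-\frac{C}{\sqrt{\log N}}\right\}\ge1-\beta.$$

*(b) For all $\gamma,\epsilon>0$ there is $\alpha_0=\alpha_0(\gamma,\epsilon,\beta,|\mathcal Z|)>0$ such that, if $\alpha\le\alpha_0$ and $c=2+\gamma/2$, then for all $P\in\mathcal P$ and $N\ge(2+\gamma)n$,*

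$$P\left\{\widehat L_N\ge v_n(P)-\epsilon-\frac{C}{\sqrt{\log N}}\right\}\ge1-\beta.$$

*The constant $C$ depends only on $\lambda,\eta,|\mathcal Z|,\alpha$ and $c$. It does not depend on $P$, $n$, the sizes $K_z$ or the sets $\mathcal S_z$.*

Both sides of the comparison have the same coverage and the same success probability. Suppose that some valid invariant procedure certifies a fixed positive margin at $P$ with $n$ records. Then $\widehat L_N$ certifies improvement with $O(n)$ records, uniformly in $P$. At high confidence it needs at most $(2+\gamma)n+O(1)$ records.

The proof uses only homogeneity, the Lipschitz bound and the finiteness of the record alphabet. With different constants, it therefore also covers optimal policy values and covariate-assisted Fréchet–Hoeffding bounds under overlap. Applying it to $-G$ gives upper confidence bounds.

**Proposition 1 (Additive error is necessary).** *Take $\lambda>1$ and one cell, with only the propensity $1/2$ declared. For every integer $C_1$ there is a finite history space with the following property. For all large $n$ and every valid $L$ using $C_1n$ records, some $P$ has $v_n(P)>0$ and $P(L>0)<1/2$.*

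### 4.2 Exact recoverable normalization loss

Fix a law in which finitely many histories are equally likely. Split each history into the same number of identical copies. This gives a law $P_K$ on exactly $K$ declared histories, with the same $M_H$ and $M_Z$.

Let $\pi$ be the distribution, over histories, of the conditional law of $(A,R)$ tagged by its cell. It is a distribution on the disjoint union $\mathcal S$ of the sets $\mathcal S_z$. Define

$$M^{(m)}=\min\left\{\int G\,d\nu:\ \nu\text{ a probability measure on }\mathcal S,\ \int_{\mathcal S_z}y^j\,d\nu=\int_{\mathcal S_z}y^j\,d\pi\ \text{ for all }z,\ |j|\le m\right\}.\tag{3}$$

**Theorem 2 (The certification staircase).** *Fix $m\ge1$. If $n^m/K^{m-1}\to\infty$ and $n^{m+1}/K^m\to0$, then*

$$v_n(P_K)\longrightarrow M^{(m)}.$$

*For any fixed $c>2$, also $\widehat L_n\to M^{(m)}$ on events of probability at least $1-\alpha-o(1)$. The values $M^{(m)}$ increase to $M_H$. If each cell has a declared constant propensity and unrestricted reward probabilities, then $M^{(1)}=M_Z$.*

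In the last case, the coarsened endpoint is exactly the statistical limit when $1\ll n\ll\sqrt K$. With rectangular envelopes, $M^{(1)}$ averages the lower convex envelope of $G$ at the pooled cell laws. A corrected RAC score with cell-level fits is an affine minorant of $G$, so its mean is at most $M^{(1)}$. Repeated histories make the higher steps available.

For example, take one cell with a known propensity, a constant control mean and $\lambda>1$. Give half the histories each of the treated means $\lambda/(1+\lambda)\pm\delta$, where $0<\delta<1/(1+\lambda)$. Appendix B.6 computes the optimal recovery.

| Sample size | Limit of $(v_n-M_Z)/(M_H-M_Z)$ |
|---|---|
| $1\ll n\ll K^{1/2}$ | $0$ |
| $K^{1/2}\ll n\ll K^{2/3}$ | $2\delta$ |
| $K^{2/3}\ll n\ll K^{3/4}$ | $(1+\lambda)\delta$ |
| $K^{3/4}\ll n$ | $1$ |

The entire normalization loss can thus be recovered while almost every history remains unobserved.

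## 5 DISCOUNTED FINGERPRINT CERTIFICATION

### 5.1 Splitting the endpoint

Put $t=(N-N^{2/3})/c$ and $x_h=tp_h$. Draw $N'\sim\mathrm{Poi}(ct)$ and use the first $N'$ records. For the analysis, regard the data as the start of an infinite i.i.d. sequence. The count vectors $Y_h\in\mathbb N^4$ then have independent Poisson coordinates with means $cx_h$.

All vectors carry the tag of their cell. Write

$$\mathsf p_j(x)=\exp(-|x|)\,x^j/j!,$$

and set $\mathsf p_j(x)=0$ when the tags differ. The *fingerprint* records, for each tagged $j\ne0$, the number $\Phi_j$ of histories with $Y_h=j$.

Fix a constant $\Gamma>4^4$ with

$$\frac c\Gamma\le\frac\alpha4,\qquad \frac{|\mathcal Z|}{(\Gamma^{1/4}/2-2)^2}+2\Gamma^{-1/4}\le\frac\alpha2.\tag{4}$$

Call a cell *large* if $K_z>\Gamma t$, and *small* otherwise. Set $w_h=\exp\{-(c-1)|x_h|\}$ in large cells and $w_h=0$ in small cells. Then

$$tM_H(P)=W+\int G\,d\rho_P,\qquad W=\sum_h(1-w_h)G(x_h),\qquad \rho_P=\sum_{h:\,x_h\ne0}w_h\delta_{x_h}.\tag{5}$$

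The term $W$ can be estimated uniformly. Lemma 1 constructs an estimator $\widehat W$ with error at most $t\varepsilon_t$ with high probability, where $\varepsilon_t=C/\sqrt{\log t}$ is a known tolerance. The measure $\rho_P$ describes the rare histories. In general it can only be placed in a confidence set.

### 5.2 The confidence set and the certificate

Let $\mathcal J$ be the set of nonzero count vectors tagged by large cells. For a large cell, let $\mathcal X_z$ contain the positive multiples of elements of $\mathcal S_z$. For a measure $\rho$ on the disjoint union of these sets, put $F_j(\rho)=\int\mathsf p_j\,d\rho$.

In large cells, $\mathsf p_j(cx_h)=c^{|j|}w_h\mathsf p_j(x_h)$. Hence the discounted count $\widehat F_j=c^{-|j|}\Phi_j$ is unbiased for $F_j(\rho_P)$. With $d(a,b)=a\log(a/b)-a+b$, define

$$D(\rho)=\sum_{j\in\mathcal J}d\{\widehat F_j,F_j(\rho)\},\qquad r_\delta=\frac2c\{\log(2/\delta)+90|\mathcal Z|\}.$$

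Also put $\widehat S_z=\sum_{h:\phi(h)=z}(1-c^{-|Y_h|})$. The confidence set $\mathcal C$ consists of the nonnegative measures satisfying

$$D(\rho)\le r_\alpha,\qquad \int|x|^2d\rho\le t,\qquad \rho(\mathcal X_z)+\widehat S_z\le K_z+\sqrt{K_z}\ \text{ in every large finite cell}.\tag{6}$$

This set is convex.

**Algorithm 1** Discounted fingerprint certification

**Require:** $N$ records, the declared model, level $\alpha$, and $c>2$.

1. Draw $N'$. Return $-1$ if $N'>N$ or $t<t_0$, where $t_0$ is the constant fixed in Appendix B.
2. Compute $\widehat W$ and the set (6). Return $-1$ if the set is empty.
3. **Return**
$$\widehat L_N=\max\left\{-1,\ \frac1t\left(\widehat W+\inf_{\rho\in\mathcal C}\int G\,d\rho\right)-\varepsilon_t\right\}.$$

### 5.3 From feasible measures to alternative laws

Given $\rho\in\mathcal C$, delete each true history with probability $w_h$. Then insert new histories according to a Poisson process with intensity $\rho$. After a slight thinning, the resulting random law usually belongs to the model. Its endpoint is close to $(W+\int G\,d\rho)/t$.

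A competitor with about $t$ records cannot distinguish this law from $P$ with the required error probabilities. Two estimates establish this. The discount $c^{-|j|}$ makes the estimation errors summable over all count vectors (Lemma 2). The weights $w_h$ also hide the deletion and reinsertion, at an information cost of at most $\sum_j(c-1)^{-|j|}$ (Lemma 3). This series converges when $c>2$, which explains the factor two.

## 6 CONCLUSION

Up to a constant factor in sample size and a vanishing additive error, one convex program gives the strongest label-invariant certificate at every law. For equiprobable histories, its limit shows exactly when coarsening is statistically forced and how much of the loss further data recover.

The results are information-theoretic. The constants are far too large for the sample sizes in the source paper, and discretization and running time are not analyzed. Theorem 1 does not compare certificates at resolutions finer than $1/\sqrt{\log N}$. The best additive error remains open, as does whether the factor two can be reduced to one.

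## REPRODUCIBILITY AND AI USE STATEMENT

This paper was written by an AI system and reports no experiments. Appendix B contains the proofs.

## A EXTENDED RELATED WORK

Valiant & Valiant (2011) connect programs over fingerprints with lower-bound constructions in minimax estimation. Profile maximum likelihood is another universal method. Its basic guarantee multiplies a competitor's error probability by $\exp(3\sqrt n)$ (Acharya et al., 2017), whereas Theorem 1 keeps the error probabilities fixed. Hao & Orlitsky (2020) give instance-wise comparisons with the empirical estimator on a larger sample. Optimizing a functional over a confidence set for a mixture is called F-localization by Ignatiadis & Wager (2022).

Lemma 1 uses the polynomial approximation method of Jiao et al. (2015) and Wu & Yang (2016). Lemma 2 uses mixtures of likelihood ratios, as in Kaufmann & Koolen (2021). Lemma 3 adapts the Poisson approximation argument of Kontoyiannis et al. (2005). Han & Niles-Weed (2024) study the related comparison of permutation mixtures with independent mixtures. The link between collision orders and moment matching behind Theorem 2 appears in Raskhodnikova et al. (2009) and Valiant (2011).

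The new step is to use a single exponential discount for both the confidence set and the alternative laws.

## B PROOFS

Constants $C$ and $O(\cdot)$ terms depend only on $\lambda,\eta,|\mathcal Z|,\alpha,c$, unless stated otherwise. The constant $t_0$ has the same dependence. It is chosen after $\Gamma$, so that all assertions made for large $t$ in Sections B.1–B.4 hold when $t\ge t_0$.

Three elementary facts are used repeatedly. First, for $0<u<1$,

$$\sum_{j\in\mathcal J}u^{|j|}\le|\mathcal Z|\{(1-u)^{-4}-1\},\quad\text{which is at most }30|\mathcal Z|u\text{ if }u\le1/2.\tag{7}$$

Second, $d(a,b)\ge(\sqrt a-\sqrt b)^2$. Third, products of Poisson laws have Hellinger affinity $\exp(-\|\sqrt f-\sqrt{f'}\|_2^2/2)$, so

$$\mathrm{TV}\{\mathrm{Poi}(f),\mathrm{Poi}(f')\}\le\|\sqrt f-\sqrt{f'}\|_2.\tag{8}$$

Unit vectors are written $\mathbf 1_i$.

### B.1 Estimating the directly accessible part

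**Lemma 1.** *There is a function $\widehat W$ of the fingerprint such that, for large $t$ and every $P\in\mathcal P$, $P(|\widehat W-W|>t\varepsilon_t)\le Ct^{-1/2}$.*

*Proof.* **Approximation.** Suppose $\Psi$ is bounded by $C$ on $\mathbb R_+^4$ and

$$|\Psi(y)-\Psi(y')|\le C|y-y'|/(1+|y|)\quad\text{for all }y,y'.\tag{9}$$

We claim that for every integer $\ell\ge2$ there is a function $b=\Psi+b'$ on $\mathbb N^4$ with

$$\sup_y|\mathbb E_{Y\sim\mathrm{Poi}(y)}b(Y)-\Psi(y)|\le C/\sqrt\ell,\qquad |b'(j)|\le C\exp(8\ell)(1-1/\ell)^{|j|}.\tag{10}$$

Let $\Delta(y)=\Psi(y)-\mathbb E\Psi(Y)$. Since $\mathbb E|Y-y|\le2\sqrt{|y|}$, (9) gives $|\Delta(y)|\le C/\sqrt{|y|}$. By (8) and (9), $\Delta$ is bounded and Lipschitz as a function of the coordinatewise square root $\sqrt y$.

Soft-threshold $\Delta$ at level $C/\sqrt\ell$, obtaining a function $\widetilde\Delta$ that vanishes for $|y|\ge\ell$. Then $\widetilde\Delta(y)\exp(|y|/\ell)$ is also bounded and $C$-Lipschitz in $\sqrt y$. Substitute

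$$u_i=\exp(-y_i/\ell)=\cos^2(\vartheta_i/2).$$

On $y_i\le\ell$, the map $\vartheta_i\mapsto\sqrt{y_i}$ is $C\sqrt\ell$-Lipschitz. We obtain a bounded $C\sqrt\ell$-Lipschitz function on the four-dimensional torus, even in each variable.

Convolve in each variable with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree below $\ell$, with integral one and first absolute moment $O(1/\ell)$. The result is a cosine polynomial with bounded coefficients and uniform error $C/\sqrt\ell$.

Now $\cos(k\vartheta_i)=T_k(2u_i-1)$, and the coefficients of this shifted Chebyshev polynomial have absolute sum at most $6^k$. Multiplying by $\prod_iu_i$ therefore approximates $\widetilde\Delta$ by a combination of monomials $\prod_iu_i^{k_i}$ with $1\le k_i\le\ell$. Its coefficients have absolute sum at most $C6^{4\ell}\le C\exp(8\ell)$. Each monomial is the mean of $\prod_i(1-k_i/\ell)^{Y_i}$, which lies in $[0,(1-1/\ell)^{|Y|}]$. This proves (10).

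**The estimator.** Put $\omega(y)=\exp\{-(1-1/c)|y|\}$ and

$$\Psi_1(y)=\{1-\omega(y)\}G(y)/|y|,\qquad \Psi_2(y)=\omega(y)G(y),\qquad\Psi_1(0)=0.$$

Both functions are bounded and have local Lipschitz constant at most $C/(1+|y|)$. These properties imply (9). With $y_h=cx_h$,

$$cW=\sum_h|y_h|\Psi_1(y_h)+\sum_{h\text{ in small cells}}\Psi_2(y_h).$$

Take $b_1,b_2$ from (10) with $\ell=\lfloor(\log t)/50\rfloor$, and define

$$c\widehat W=\sum_h\sum_{i:\,Y_{hi}>0}Y_{hi}\,b_1(Y_h-\mathbf 1_i)+\sum_{h\text{ in small cells}}b_2(Y_h).$$

We have $\mathbb E\{Y_ib(Y-\mathbf 1_i)\}=y_i\mathbb Eb(Y)$, and small cells contain at most $|\mathcal Z|\Gamma t$ histories. The bias is therefore at most $Ct/\sqrt\ell$.

By (9) and (10), adding one record changes a history's contribution by at most $C\ell\exp(8\ell)$. The Poisson Poincaré inequality,

$$\operatorname{Var}f(Y)\le\sum_iy_i\,\mathbb E\{f(Y+\mathbf 1_i)-f(Y)\}^2,$$

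gives $\operatorname{Var}\widehat W\le Ct\ell^2\exp(16\ell)\le C\ell^2t^{1.32}$. Chebyshev's inequality at deviation $t/\sqrt\ell$ finishes the proof. □

### B.2 Finite-sample coverage

**Lemma 2.** *For $0<\delta<1$, $P\{D(\rho_P)>r_\delta\}\le\delta/2$.*

*Proof.* Let $m_j=\mathbb E\Phi_j=c^{|j|}F_j(\rho_P)$, and ignore indices with $m_j=0$. For any finite $J\subset\mathcal J$ and numbers $u_j\ge0$, independence across histories and $1+a\le\exp(a)$ give

$$\mathbb E\prod_{j\in J}(u_j/m_j)^{\Phi_j}\exp(m_j-u_j)\le1.\tag{11}$$

For each integer $i\ge0$, give weight $\exp(-i/2)/5$ to every $u\ge0$ with $d(u,m_j)=i$. There is one such point for $i=0$ and at most two otherwise, so the total weight is below one. Let $B_j(k)$ be the weighted sum of $(u/m_j)^k\exp(m_j-u)$ over these points.

Given $k$, put $i=\lfloor d(k,m_j)\rfloor$ and choose $u$ between $m_j$ and $k$ with $d(u,m_j)=i$. Then $k\log(u/m_j)+m_j-u\ge i$. Consequently

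$$B_j(k)\ge\exp(i/2)/5\ge\exp\{d(k,m_j)/2-3\}.$$

Let $a_j=c^{1-|j|}\le1$. By (7), $\sum_ja_j\le30|\mathcal Z|$. The weighted arithmetic–geometric mean inequality gives

$$\prod_{j\in J}\{1-a_j+a_jB_j(\Phi_j)\}\ge\exp\Big\{\frac c2\sum_{j\in J}c^{-|j|}d(\Phi_j,m_j)-90|\mathcal Z|\Big\}.$$

The left side is a subprobability mixture of the products in (11), so its mean is at most one. Let $J\uparrow\mathcal J$. Since $d$ is homogeneous, the sum on the right increases to $D(\rho_P)$. Monotone convergence and Markov's inequality prove the lemma. □

**Validity in Theorem 1.** In a large cell, $\widehat S_z$ has mean $S_z=\sum_{\phi(h)=z}(1-w_h)$ and variance at most $c\sum_{\phi(h)=z}|x_h|$. Let $\mathcal E_\delta$ be the event that

$$N'\le N,\qquad|\widehat W-W|\le t\varepsilon_t,\qquad D(\rho_P)\le r_\delta,$$

and that $|\widehat S_z-S_z|\le\sqrt{K_z}$ in every large finite cell. For $\delta\ge\alpha$ and large $t$, Lemmas 1–2 and Chebyshev's inequality give

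$$P(\mathcal E_\delta^c)\le N^{-1/3}+Ct^{-1/2}+\delta/2+c/\Gamma\le\delta.$$

Also $\int|x|^2d\rho_P\le t$, because $w_h|x_h|\le1$, and $\rho_P(\mathcal X_z)+S_z\le K_z$. Hence $\rho_P\in\mathcal C$ on $\mathcal E_\alpha$. Equation (5) then gives $\widehat L_N\le M_H(P)$. The default value $-1$ always covers. Invariance holds because the procedure uses only the fingerprint and the declarations. □

### B.3 Replacing rare histories

Consider a separate experiment with independent counts $Y_h'\sim\mathrm{Poi}(x_h)$, and let $\mathsf P$ be the law of its fingerprint. Independently, mark each history with probability $w_h$. Let $\mathcal O$ list the unmarked histories that have nonzero counts, together with those counts. Let $\Phi'$ be the fingerprint of the marked histories.

Define $\mathsf Q_\rho$ as the law of the fingerprint of $\mathcal O$ plus an independent Poisson vector with means $F_j(\rho)$. By the marking theorem for Poisson processes, this is the fingerprint law after the deletion and insertion described in Section 5.3.

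**Lemma 3 (Replacement is hard to detect).**

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q_{\rho_P})\le\sigma:=|\mathcal Z|\left\{\left(\frac{c-1}{c-2}\right)^4-1\right\}.$$

*Proof.* Put $f_j=F_j(\rho_P)$. First restrict $\Phi'$ to a finite set $J$ of indices with $f_j>0$. Define

$$\Lambda_j=\sum_h\mathbf 1\{Y_h'=0\}\,w_h\mathsf p_j(x_h)\exp(|x_h|).$$

Its mean is $f_j$. In a large cell,

$$w_h\mathsf p_j(x_h)\exp(|x_h|)=(c-1)^{-|j|}\mathsf p_j\{(c-1)x_h\}\le(c-1)^{-|j|}.$$

Hence $\operatorname{Var}\Lambda_j\le(c-1)^{-|j|}f_j$.

A marked history with count $j$ adds $\mathbf 1_j$ to $\Phi'$ and nothing to $\mathcal O$. A history with count zero adds nothing to either. Exchanging these two states and summing over histories gives

$$(k_j+1)\Pr(\Phi'=k+\mathbf 1_j,\ \mathcal O=o)=\mathbb E[\Lambda_j;\ \Phi'=k,\ \mathcal O=o].\tag{12}$$

Let $\Pi=\bigotimes_{j\in J}\mathrm{Poi}(f_j)$. The modified logarithmic Sobolev inequality of Bobkov & Ledoux (1998), tensorized, states that every positive probability density $g$ with respect to $\Pi$ satisfies

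$$\mathbb E_\Pi[g\log g]\le\sum_{j\in J}f_j\,\mathbb E_\Pi\frac{\{g(k+\mathbf 1_j)-g(k)\}^2}{g(k)}.$$

Apply this to the conditional density of $\Phi'$ given $\mathcal O=o$. By (12), $g(k)=0$ implies $g(k+\mathbf 1_j)=0$. Mixing with the constant density and passing to the limit therefore extends the inequality to this $g$, with $0/0=0$.

Equation (12) also gives $g(k+\mathbf 1_j)/g(k)=\mathbb E[\Lambda_j\mid k,o]/f_j$. Averaging over $o$ and using Jensen's inequality,

$$\mathrm{KL}\{\mathrm{Law}(\mathcal O,\Phi')\,\|\,\mathrm{Law}(\mathcal O)\otimes\Pi\}\le\sum_{j\in J}\frac{\operatorname{Var}\Lambda_j}{f_j}\le\sigma,$$

where the last step is (7). Relative entropy is the limit of its restrictions as $J$ increases. Data processing completes the proof. □

Now fix a valid invariant certificate $L$ that uses $n\le t-t^{2/3}$ records, and a value $v$ with $P(L\ge v)\ge1-\beta$.

For a fingerprint, let $T$ be the probability that $L\ge v$ on a uniformly random ordered $n$-subsample of a dataset with that fingerprint. Invariance makes $T$ well defined. Set $T=0$ if there are fewer than $n$ records or if some declared cell size is exceeded. Writing $\mathsf PT$ for its expectation, we have, for large $t$,

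$$\mathsf PT\ge(1-\beta)(1-t^{-1/3})\ge0.7.\tag{13}$$

Fix also a realization of the data of Algorithm 1 in $\mathcal E_\alpha$. Every $\rho\in\mathcal C$ is then a deterministic measure with

$$\|\sqrt{F(\rho)}-\sqrt{F(\rho_P)}\|_2\le2\sqrt{r_\alpha}.\tag{14}$$

Let $m(\rho)=\int|x|\,d\rho=\sum_j|j|F_j(\rho)$. This is finite, because $|x|\le2\{1-\exp(-|x|)\}+|x|^2$ and $\sum_jF_j(\rho)<\infty$. Moreover $\sum_j|j|^2F_j(\rho)\le m(\rho)+t$ and $m(\rho_P)\le t$. Cauchy–Schwarz and (14) give

$$|m(\rho)-m(\rho_P)|\le2\sqrt{2r_\alpha\{m(\rho)+3t\}}.$$

Hence, for large $t$,

$$m(\rho)\le2t,\qquad|m(\rho)-m(\rho_P)|\le C\sqrt t.\tag{15}$$

**Lemma 4 (Feasible measures yield alternative laws).** *If $\rho\in\mathcal C$ and $v>t^{-1}(W+\int G\,d\rho)+2t^{-1/3}$, then $\mathsf Q_\rho T\le2\alpha$.*

*Proof.* In each large cell, multiply $\rho$ by $1-s_z$, where $s_z=\Gamma^{1/4}/\sqrt{K_z}$, and $s_z=0$ if $K_z=\infty$. Call the result $\rho^-$. Since $s_z^2\le\Gamma^{-1/2}/t$, (8) and (15) give

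$$\mathrm{TV}(\mathsf Q_\rho,\mathsf Q_{\rho^-})\le2\Gamma^{-1/4},\qquad m(\rho)-m(\rho^-)\le2\sqrt t.$$

Let $\Xi$ consist of the unmarked nonzero vectors $x_h$ and the points of an independent Poisson process with intensity $\rho^-$.

*Cell sizes.* Small cells are unchanged, and infinite cells can hold any countable collection. In a large finite cell, $S_z\le ct\le K_z/2$. The expected number of points there is at most

$$S_z+(1-s_z)(K_z+2\sqrt{K_z}-S_z)\le K_z-(\Gamma^{1/4}/2-2)\sqrt{K_z}.$$

The variance is at most the mean. The probability that any cell exceeds its declared size is therefore at most $|\mathcal Z|(\Gamma^{1/4}/2-2)^{-2}$.

*Endpoint.* The sums $\sum_\Xi|x|$ and $\sum_\Xi G(x)$ have means $t+O(\sqrt t)$ and $W+\int G\,d\rho+O(\sqrt t)$. Each has variance at most $2t$. With probability $1-O(t^{-1/3})$, they lie within $t^{2/3}$ of $t$ and $W+\int G\,d\rho$, respectively.

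When all these events hold, assign distinct history labels to the points of $\Xi$ and normalize. This gives a law $Q_\Xi\in\mathcal P$. Since $|G(x)|\le|x|$,

$$M_H(Q_\Xi)=\frac{\sum_\Xi G(x)}{\sum_\Xi|x|}\le\frac1t\Big(W+\int G\,d\rho\Big)+2t^{-1/3}<v.$$

Conditionally on $\Xi$ and the sample size, a Poisson sample from $\Xi$ is i.i.d. from $Q_\Xi$. Validity of $L$ bounds the conditional mean of $T$ by $\alpha$. Add the exceptional probabilities and the thinning error. By (4), the total is at most $2\alpha$ for large $t$. □

### B.4 Instance optimality

*Proof of Theorem 1(a) and (b).* For bounded $N$, both claims follow by enlarging $C$, since $\widehat L_N\ge-1$ and $v_n\le1$. Otherwise $t\ge t_0$ and $n\le t-t^{2/3}$.

Fix a realization in $\mathcal E_\beta\subseteq\mathcal E_\alpha$. This event has probability at least $1-\beta$ and does not depend on the competitor. Let $L,v,T$ be as in Section B.3.

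**(a)** Pinsker's inequality, Lemma 3, (8), (13) and (14) give, for every $\rho\in\mathcal C$,

$$\mathsf Q_\rho T\ge0.7-\sqrt{\sigma/2}-2\sqrt{r_\alpha}.$$

For $c\ge3$ we have $\sigma\le30|\mathcal Z|/(c-1)$. A sufficiently large absolute $C_0$ thus makes the right side exceed $1/2\ge2\alpha$. By Lemma 4,

$$v\le t^{-1}\Big(W+\int G\,d\rho\Big)+2t^{-1/3}\quad\text{for every }\rho\in\mathcal C.$$

Hence $\widehat L_N\ge v-2\varepsilon_t-2t^{-1/3}$. Take the supremum over $L$ and $v$.

**(b)** We may assume $\epsilon\le1$. Put $\theta=\epsilon/3$. For $\rho\in\mathcal C$, the measure $\rho'=(1-\theta)\rho+\theta\rho_P$ also lies in $\mathcal C$. By (15), $\int G\,d\rho'\le\int G\,d\rho+\epsilon t$. It suffices to show $\mathsf Q_{\rho'}T>2\alpha$, since Lemma 4 then finishes the proof as in (a).

Data processing gives $\sigma\ge(\mathsf PT)\log(1/\mathsf Q_{\rho_P}T)-\log2$. By (13),

$$\mathsf Q_{\rho_P}T\ge\kappa:=\exp\{-2(\sigma+1)\}.$$

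Write $f_j=F_j(\rho_P)$, $f_j'=F_j(\rho')$ and $I=\sum_jd(f_j,f_j')$. Note that $f_j\le f_j'/\theta$. For $0<s<1$ and $a\ge0$,

$$(1-s)d(a,f_j)+s\,d(a,f_j')\ge(1-s)f_j+sf_j'-f_j^{1-s}(f_j')^s\ge s(1-s)\theta^s\,d(f_j,f_j').\tag{16}$$

The gap in the first inequality is $d\{a,f_j^{1-s}(f_j')^s\}\ge0$. For the second, divide by $f_j'$ and put $u=f_j/f_j'\le1/\theta$. Both sides and their first derivatives vanish at $u=1$. Their second derivatives satisfy $s(1-s)u^{-1-s}\ge s(1-s)\theta^s/u$.

Take $a=\widehat F_j$ in (16) and sum. Since $D(\rho_P)\le r_\beta$ and $D(\rho')\le r_\alpha$,

$$(1-s)\theta^sI\le r_\alpha+r_\beta/s.$$

Because $c>2$, we can fix $s$ with $\xi:=2/\{c(1-s)\theta^s\}<1$. Then

$$I\le\xi\log(1/\alpha)+C',$$

where $C'$ depends only on $c,\theta,\beta,|\mathcal Z|$.

Under $\mathrm{Poi}(f)$, the log likelihood ratio against $\mathrm{Poi}(f')$ has mean $I$ and variance $\sum_jf_j\log^2(f_j/f_j')$. This variance is at most $C_\theta I$, since $u\log^2u\le C_\theta\,d(u,1)$ on $[0,1/\theta]$ for a constant depending only on $\theta$. Chebyshev's inequality and a change of measure give

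$$\mathsf Q_{\rho'}T\ge\frac\kappa2\exp\left\{-I-\sqrt{2C_\theta I/\kappa}\right\}.$$

None of $\kappa,\xi,C',C_\theta$ depends on $\alpha$, and $\xi<1$. The right side therefore exceeds $2\alpha$ once $\alpha\le\alpha_0(\gamma,\epsilon,\beta,|\mathcal Z|)$. □

### B.5 Necessity of additive error

*Proof of Proposition 1.* Give histories $h=1,\ldots,K$ probabilities $q_h\propto K+h$. These are distinct and at most $2/K$. Put $\mu^\circ=\lambda/(1+\lambda)$ and set every control mean to $g_\lambda(\mu^\circ)$.

For $s\in\{-1,1\}^K$, let $P_s$ have treated means $\mu^\circ+\delta s_h$, where $\delta=a/\sqrt n$. Then

$$M_H(P_s)=\frac\delta4\Big\{\lambda-\lambda^{-1}+(\lambda+\lambda^{-1})\sum_hq_hs_h\Big\}.$$

For large $K$, at least 90% of sign vectors satisfy $M_H(P_s)\ge\delta(\lambda-\lambda^{-1})/8$. Call them good.

For a good $s$, use half the sample to rank histories by increasing frequency, breaking ties at random. Assign to rank $h$ the affine branch of $g_\lambda$ that is active at $\mu^\circ+\delta s_h$. Write $b_H$ for the branch assigned to $H$.

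The bounded score $A\,b_H(R)-(1-A)R$ has mean at most $M_H$ under every law with propensity $1/2$. A Hoeffding bound on the other half of the sample is therefore a valid invariant certificate. Under $P_s$, the ranking is correct with probability tending to one, and the score mean then equals $M_H(P_s)$. A sufficiently large constant $a$, independent of $K$, gives $v_n(P_s)>0$ for large $n$.

Let $P_0$ have all treated means equal to $\mu^\circ$, so that $M_H(P_0)=0$. For $N=C_1n$ and independent uniform sign vectors $s,s'$,

$$1+\chi^2(\mathbb E_sP_s^{\otimes N}\,\|\,P_0^{\otimes N})=\mathbb E\left\{1+\frac{\delta^2\sum_hq_hs_hs_h'}{2\mu^\circ(1-\mu^\circ)}\right\}^N\le\exp(C_\lambda C_1^2a^4/K).$$

For large $K$, the total variation distance is at most $0.1$. Every valid $L$ then has $\mathbb E_sP_s(L>0)\le0.35$. Some good $s$ must have $P_s(L>0)<1/2$. □

### B.6 The staircase

*Proof of Theorem 2.* Run Algorithm 1 with any $N\asymp n$, and put $\tau=t/K$. Then $\tau\to0$, $K\tau^m\to\infty$ and $K\tau^{m+1}\to0$. Eventually every cell is large, and $|W|\le c\tau t=o(t)$. We show that the infimum in Algorithm 1, divided by $t$, tends to $M^{(m)}$.

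**Lower limit.** Work on $\mathcal E_\alpha$ and take any sequence $\rho\in\mathcal C$. Let $\nu$ be the image of $K^{-1}\exp(-|x|)\rho(dx)$ under $x\mapsto x/\tau$. By (14), within each cell and for $1\le|j|\le m$,

$$\int y^jd\nu=\frac{j!\,F_j(\rho)}{K\tau^{|j|}}\longrightarrow\int y^jd\pi.$$

In particular, $\int|y|^id\nu\to1$ for $1\le i\le m$. Constraint (6) bounds the total mass of $\nu$ by $1+o(1)$. By (15), $m(\rho)=t+o(t)$, so $\int|x|\{1-\exp(-|x|)\}d\rho=o(t)$. Hence

$$t^{-1}\int G\,d\rho=\int G\,d\nu+o(1).$$

Let $\bar\nu$ be the image of $|y|\nu(dy)$ under $y\mapsto y/|y|$. It is supported on $\mathcal S$, its mass tends to one, and $\int G\,d\bar\nu=\int G\,d\nu$. Its moments of degree $i$ differ from those of $\nu$ by at most $\int\big||y|^i-|y|\big|\,d\nu$.

For $m=1$ this difference is zero. For $m\ge2$, the function $\psi(u)=u^m-mu+m-1$ is nonnegative on $[0,\infty)$ and vanishes only at one. The preceding limits give $\int\psi(|y|)\,d\nu\to0$. For every $\zeta>0$ and $1\le i\le m$, we have $|u^i-u|\le\zeta+C_\zeta\psi(u)$. The moment differences therefore tend to zero.

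Every weak limit point of $\bar\nu$ is thus feasible in (3). Compactness of $\mathcal S$ gives $\widehat L_N\ge M^{(m)}-o(1)$, uniformly on $\mathcal E_\alpha$.

**Upper limit.** Let $\nu^*$ attain (3). Let $\rho^*$ be $K\exp\{-(c-1)\tau\}$ times its image under $y\mapsto\tau y$. Then $\rho^*$ and $\rho_P$ have the same cell masses and the same integral of $|x|^2$. They also have the same $F_j$ for $|j|\le m$, and the same sum $\sum_{|j|>m}F_j$.

With probability $1-O(K\tau^{m+1})$, no history appears more than $m$ times. In that case $D(\rho^*)=D(\rho_P)$. If $\mathcal E_\alpha$ also holds, then $\rho^*\in\mathcal C$ and $\widehat L_N\le M^{(m)}+o(1)$.

**The certifiable value.** The certificate $\widehat L_n$ is admissible in (2), and $P(\mathcal E_\alpha)\ge1-\beta$. Hence $\liminf v_n\ge M^{(m)}$.

For the converse, use Theorem 1(a) with $N=\lceil2cn\rceil$. The events $v_n\le\widehat L_N+o(1)$ and $\widehat L_N\le M^{(m)}+o(1)$ each have probability at least $3/4-o(1)$. They intersect, so $\limsup v_n\le M^{(m)}$.

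**The ends of the staircase.** The feasible sets in (3) shrink with $m$ and contain $\pi$. Uniform polynomial approximation of $G$ gives $M^{(m)}\uparrow M_H$.

With a declared constant propensity $e_z$, the function $G$ is convex on $\mathcal S_z$. Writing bars for cell averages, Jensen's inequality gives

$$M^{(1)}=\sum_zP(Z=z)(1-e_z)\{g_\lambda(\bar\mu_z)-\bar\mu_{0z}\}.$$

This is the best dual value with one threshold per cell, which equals $M_Z$ by the source paper's Theorem 1. □

**The example in Section 4.2.** Put $X=\mu-\mu^\circ\in[-\mu^\circ,b]$, where $\mu^\circ=\lambda/(1+\lambda)$ and $b=1-\mu^\circ$. The function $g_\lambda$ is affine plus a positive multiple of $|X|$. The recovered fraction is therefore the minimum of $\mathbb E|X|/\delta$ over laws that match the first $m$ moments of a symmetric $\pm\delta$ variable. Write $a=\mathbb EX_+=\mathbb EX_-$, so that $\mathbb E|X|=2a$.

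- For $m=1$, take $X=0$.
- For $m=2$, we have $\delta^2\le ab+a\mu^\circ=a$. Equality holds for a law on $\{-\mu^\circ,0,b\}$, giving the fraction $2\delta$.
- For $m=3$, we have $\mathbb EX_-^3=\mathbb EX_+^3\le ab^2$. Cauchy–Schwarz gives $\mathbb EX_\pm^2\le ab$, so $\delta^2\le2ab$. Equality holds for a symmetric law on $\{-b,0,b\}$, giving $(1+\lambda)\delta$.
- For $m=4$, the identity $\mathbb E(X^2-\delta^2)^2=0$ forces $|X|=\delta$.

Since $v_n$ is nondecreasing in $n$ and at most $M_H$, the last case extends to all $n\gg K^{3/4}$. □
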